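\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\AC}{\mathcal{AC}}

\begin{document}
\title{A cubic noise threshold for consistent query answers
under steady aggregate constraints of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A cubic noise threshold for consistent query answers}
\institute{}
\maketitle

\begin{abstract}
Repairing numerical data by changing as few values as possible is
justified by the assumption that errors are rare and random.
We determine, up to a constant factor, how rare they must be for this
semantics to become tractable.
We consider a fixed set of steady linear aggregate constraints, over the
reals or over the integers, and databases in which each value shares a
constraint with at most $\Delta$ others, for a fixed $\Delta$.
If the error rate is at most $1/(161\Delta^3)$, a minimum repair and the
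consistent answers to ground atomic queries can be computed exactly, in
polynomial time with high probability.
This holds for local stochastic errors with arbitrary values.
For a suitable constraint, both problems are intractable at rate
$(500+o(1))/\Delta^3$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even if
errors are independent and each adds $1$ to the true value.
Under the set-minimal semantics, query answering is intractable in the
same sense at arbitrarily small positive rates, already for $\Delta=6$.
\end{abstract}

\section{Introduction}
Numerical databases contain totals, balances and other values that are
tied to each other by sums.
Flesca, Furfaro and Parisi~\cite{FFP05} formalized these ties as
\emph{aggregate constraints} and proposed to repair violations by
updating values.
A repair is \emph{card}-minimal if it updates as few values as possible,
and \emph{set}-minimal if no proper subset of the values it updates
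would suffice.
A fact is a \emph{consistent answer} if it holds after every minimal
repair.

\begin{example}\label{ex:shop}
A monthly report lists two receipts $a,b$, their total $c$, the expenses
$d$ and the profit $f$. It must satisfy $a+b=c$ and $c-d=f$.
Suppose that a scanner returns
\[(a,b,c,d,f)=(40,35,95,50,25).\]
The only \emph{card}-minimal repair sets $c$ to $75$, so $f=25$ is a
consistent answer under this semantics.
It is not one under the \emph{set}-minimal semantics, which also allows
$a$ and $f$ to be changed.
In a large archive, carried balances and consolidated totals connect
many such reports into one system.
Each value is still directly related to only a few others, and the
number of errors grows in proportion to the archive.
\end{example}

The argument given in \cite{FFP05} for the \emph{card}-minimal semantics
is probabilistic: scanners and sensors seldom fail, so the explanation
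with the fewest errors is the most likely one.
The complexity analysis there, however, is for the worst case, in which
consistent query answering is $\Delta_2^p[\log n]$-complete.
Efficient algorithms are left as future work.
This raises the question that we study: \emph{does the assumption that
justifies the semantics also make it tractable, and up to what error
rate?}

\subsection{Related Work}
Repairs and consistent answers were introduced in \cite{ABC99}.
Cardinality-based repairs are studied in \cite{LB07}, and numerical
repairs in \cite{BBFL08}.
Changing the fewest values is also a classical principle in the editing
of survey data \cite{FH76}.
The class of \emph{steady} aggregate constraints, and a treatment of it
by integer programming, can be found in \cite{FFP10}.
Probabilistic models of dirty databases are developed in \cite{DIKRR19},
and errors in tables with totals are studied in \cite{GWY26}.

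The work closest to our algorithm concerns low-density parity-check
(LDPC) codes, whose minimum-weight decoding is \emph{card}-minimal
repairing for sparse equations over a finite field.
Xu and Hassibi \cite{XH07} decode certain expander codes exactly in
expected polynomial time.
Kovalev and Pryadko \cite{KP13} show that, below a rate of order
$\Delta^{-2}$, a minimum-weight solution differs from the true error only
in small clusters, and they outline a search that proceeds cluster by
cluster.
We take from them, and from \cite{Got14,FGL18}, the method of counting
connected sets that contain many errors. Our noise model is that of
\cite{Got14}.
A recent preprint \cite{MW26} gives a minimum-weight decoder for general
quantum LDPC codes with linear expected time under sufficiently weak
noise.
Thus, for parity constraints, the existence of some tractable positive
rate is known, with a better running time than ours.
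Our subject is the \emph{largest} tractable rate, for systems of
inequalities over infinite domains and for questions about all minimum
repairs. To our knowledge it has not been determined before.

Our algorithm maintains an optimum while the instance grows, as in
iterative compression \cite{RSV04}.
Our lower bound is in the spirit of \cite{BRS19}, where NP-hard problems
are shown to stay hard after random deletions.

\subsection{Main Contribution}
We consider steady constraints and databases in which each value shares
a constraint with at most $\Delta$ others. The error rate is $p$.
The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
\begin{enumerate}
\item[i)]
If $p\le 1/(161\Delta^3)$, a \emph{card}-minimal repair and the
consistent answers to ground atomic queries are computable in polynomial
time with high probability (Theorems \ref{th:alg} and \ref{th:easy}).
The algorithm never errs; only its running time depends on the errors.
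\item[ii)]
For $\Delta\ge 11$ there is a constraint for which this is impossible
whenever $4/\lfloor(\Delta-1)/5\rfloor^3\le p\le 1/2$ and $p$ is
rational, even under independent, identically distributed errors
(Theorem~\ref{th:hard}).
\item[iii)]
For consistent answers under the \emph{set}-minimal semantics there is no
positive threshold, already for $\Delta=6$ (Theorem~\ref{th:set}).
\end{enumerate}

The threshold in i) and ii) is lower than one might expect.
Errors stay in small clusters up to a rate of order $\Delta^{-1}$, and
minimum repairs do so up to order $\Delta^{-2}$.
The exponent $3$ has the following explanation.
A chain of $w$ errors can start at a given place with probability about
$(p\Delta)^w$.
Undoing two such chains takes $2w$ updates, so a repair may prefer to
keep both and reconcile them along a path of $2w-1$ updates.
Such a path can reach about $\Delta^{2w}$ places.
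Hence a chain has about $(p\Delta^3)^w$ possible partners, and when this
number is large the choice of partners becomes a global problem.

\section{Preliminaries}
Some attributes of the database scheme are \emph{measure} attributes.
We assume that they all range over $\mathbb R$ or all range over
$\mathbb Z$, and that the other attributes identify the tuples of each
relation.
Numbers in the input are rational.
A \emph{cell} is a pair consisting of a tuple and one of its measure
attributes.

\subsection{Aggregate constraints}
An \emph{aggregate constraint} \cite{FFP05} has the form
\[
\forall \bar x\ \Big(\phi(\bar x)\implies
\textstyle\sum_i c_i\,\chi_i(\bar x)\le c_0\Big).
\]
Here $\phi$ is a conjunction of atoms, the $c_i$ are rational, and each
$\chi_i$ is a query \texttt{SELECT sum($e$) FROM $R$ WHERE
$\alpha(\bar x)$}, with $e$ an affine expression in the attributes of
$R$.
The constraint is \emph{steady} \cite{FFP10} if no measure attribute
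occurs in a \texttt{WHERE} clause and each measure position of $\phi$
holds a variable that is used nowhere else.
Throughout, $\AC$ is a fixed finite set of steady constraints.

On an instance $D$, each substitution that satisfies $\phi$ yields a
linear inequality in the cells.
These inequalities form the \emph{ground system}.
It is computable in polynomial time and does not depend on the values of
the cells.
The coefficients of the cells belong to a finite set determined by $\AC$.

\begin{definition}[Degree]
The \emph{scope} of a ground inequality is the set of cells that have a
non-zero coefficient in it.
Two distinct cells are \emph{adjacent} if they lie in a common scope.
The \emph{degree} of $D$ is the maximum degree of the resulting graph.
\end{definition}

The report of Example~\ref{ex:shop} has degree $4$.
Connectedness and components of a set of cells refer to the subgraph
that it induces.
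We let $n$ be the number of cells, and $m$ the number of cells plus the
number of ground inequalities.
We write $\beta$ for a fixed polynomial in two quantities: a bound on the
bit length of the numbers involved, and a bound on the number of
inequalities containing any one cell.

\subsection{Updates and errors}
A \emph{repair} $\rho$ gives new values to a set $\lambda(\rho)$ of cells,
possibly empty, so that the resulting instance $\rho(D)$ satisfies $\AC$.
It is \emph{card}-minimal if $|\lambda(\rho)|$ is minimum, and
\emph{set}-minimal if $\lambda(\rho)$ is minimal under inclusion.
As in \cite{FFP05}, a \emph{query} is a ground atom.
It is a \emph{consistent answer} if it belongs to $\rho(D)$ for every
repair $\rho$ that is minimal under the chosen semantics.

\begin{definition}[Corruption]
Let $D^*\models\AC$.
A \emph{corruption of rate $p$} of $D^*$ is a random instance $D$ that
differs from $D^*$ only in the values of a set $E$ of cells, where
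\[\Pr[S\subseteq E]\le p^{|S|}\quad\text{for every set $S$ of cells.}\]
\emph{Unit noise of rate $p$} is the special case in which each cell is
increased by $1$ independently with probability $p$.
\end{definition}

The general model is known as local stochastic noise.
It allows correlated errors and wrong values chosen by an adversary.
We prove the upper bound in this model and the lower bounds for unit
noise. Algorithms are given only $D$.

\section{Repairing randomly corrupted databases}
Let $C$ be a subset of the ground system.
A set $F$ of cells is \emph{feasible for $C$} if some assignment that
agrees with $D$ outside $F$ satisfies $C$.
Such an assignment is a \emph{witness} of $F$.
A feasible set of minimum size is \emph{optimal for $C$}.
When $C$ is omitted, we mean the whole ground system.
The \emph{card}-minimal repairs are thus the witnesses of the optimal
sets.
The error set $E$ of a corruption is feasible for every $C$, with witness
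$D^*$.

\begin{lemma}\label{lem:exchange}
Let $F$ be optimal for $C$ and $F'$ feasible for $C$.
Let $K$ be a component of a set $W\supseteq F\cup F'$.
Then $|F\cap K|\le|F'\cap K|$ and $|F\setminus K|\le|F'\setminus K|$.
\end{lemma}
\begin{proof}
Use a witness of $F'$ on $K$ and a witness of $F$ elsewhere.
A scope is a clique, so if it meets $K$ it contains no cell of
$W\setminus K$.
On such a scope the combined assignment agrees with the witness of $F'$.
On every other scope it agrees with the witness of $F$.
Hence $(F'\cap K)\cup(F\setminus K)$ is feasible for $C$.
By symmetry, so is $(F\cap K)\cup(F'\setminus K)$.
Both sets have size at least $|F|$.
\qed
\end{proof}

The running time of our algorithm will depend on the parameter
\[
\kappa(E)=\max\{\,|K| : K\text{ is connected and }|K|\le 3|K\cap E|+1\,\}.
\]

\begin{lemma}\label{lem:tail}
Consider a corruption of rate $p$ of an instance of degree at most
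$\Delta$, where $\Delta\geq 1$.
If $\theta=2\mathrm e\Delta p^{1/3}<1$, then for every integer $s\ge1$,
\[\Pr[\kappa(E)\ge s]\le 2n\,\theta^{s-1}/(1-\theta).\]
\end{lemma}
\begin{proof}
In a graph of degree at most $\Delta$, each vertex lies in at most
$(\mathrm e\Delta)^{j-1}$ connected sets of size $j$ \cite{BCKL13}.
A given set of size $j$ contains at least $(j-1)/3$ errors with
probability at most $2^jp^{(j-1)/3}$.
So the probability in question is at most
$\sum_{j\ge s}n(\mathrm e\Delta)^{j-1}2^jp^{(j-1)/3}
=2n\sum_{j\ge s}\theta^{j-1}$.
\qed
\end{proof}

\subsection{Minimal repairs}
\begin{definition}[Move]
A \emph{move} for a set $F$ with respect to $C$ is a pair $(K,T)$ such
that $K$ is connected, no cell of $F\setminus K$ is adjacent to a cell of
$K$, and $T\subseteq K$ is feasible for the inequalities of $C$ whose
scope meets $K$.
Its \emph{size} is $|K|$ and its \emph{result} is $(F\setminus K)\cup T$.
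\end{definition}

Two facts follow from the definition and from the fact that scopes are
cliques.
\begin{enumerate}
\item[(M1)]
If $F$ is feasible for the inequalities of $C$ whose scope misses $K$,
then the result is feasible for $C$.
A witness is obtained by using any witness of $T$ on $K$ and a witness of
$F$ elsewhere.
\item[(M2)]
If $F'$ is feasible for $C$ and $K$ is a component of a superset of
$F\cup F'$, then $(K,F'\cap K)$ is a move for $F$.
The values of a witness of $F'$ on $K$ give a witness of $F'\cap K$.
\end{enumerate}

The next lemma shows that one small move restores optimality after an
inequality is added.
Its proof involves three sets, namely the errors, the old optimum and the
new optimum. This is the source of the factor $3$ in $\kappa$.

\begin{lemma}\label{lem:step}
Let $E$ be feasible, let $F$ be optimal for $C$, and let $x$ be a cell in
the scope of a ground inequality $c$.
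There is a move $(K,T)$ for $F$ with respect to $C\cup\{c\}$ such that
$x\in K$, $|K|\le\kappa(E)$, and its result is optimal for $C\cup\{c\}$.
\end{lemma}
\begin{proof}
Let $F'$ be optimal for $C\cup\{c\}$, and let $K$ be the component of
$E\cup F\cup F'\cup\{x\}$ that contains $x$.
By Lemma~\ref{lem:exchange}, both $|F\cap K|$ and $|F'\cap K|$ are at most
$|E\cap K|$.
So $|K|\le3|E\cap K|+1$, and therefore $|K|\le\kappa(E)$.
By (M2) and (M1), $(K,F'\cap K)$ is a move whose result is feasible for
$C\cup\{c\}$.
Since $F'$ is feasible for $C$, Lemma~\ref{lem:exchange} also gives
$|F\setminus K|\le|F'\setminus K|$.
Hence the result has size at most $|F'|$.
\qed
\end{proof}

The algorithm does not know $\kappa(E)$, so it needs a way to certify
optimality.
Call a connected set $K$ \emph{$F$-heavy} if $|K|\le2|K\cap F|+1$.

\begin{lemma}\label{lem:heavy}
(a) If $F$ is optimal and $E$ is feasible, then every $F$-heavy set has
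size at most $\kappa(E)$.
(b) Let $F$ be any set of cells and $L\ge1$ an integer.
If some $F$-heavy set has size greater than $L$, then some $F$-heavy set
has size in $[L+1,3L]$.
\end{lemma}
\begin{proof}
(a) Let $K$ be $F$-heavy, and let $K'$ be the component of
$K\cup F\cup E$ that contains $K$.
By Lemma~\ref{lem:exchange}, $|F\cap K'|\le|E\cap K'|$.
Moreover $|K\setminus F|\le|F\cap K'|+1$.
Thus $|K'|\le3|E\cap K'|+1$, and $|K|\le|K'|\le\kappa(E)$.

(b) Take a smallest $F$-heavy set $K$ of size greater than $L$, and a
spanning tree of $K$ with $j=|K|-1$ edges. Suppose that $j\ge3L$.
Root the tree at a cell outside $F$ if there is one, and anywhere
otherwise.
Mark each edge whose lower endpoint is in $F$.
At least half of the edges are marked.

At a centroid of the tree, every branch has at most $(j+1)/2\le2j/3$
edges.
Take one branch with at least $j/3$ edges if there is one.
Otherwise collect branches until their total first reaches $j/3$.
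This splits the tree into two edge-disjoint subtrees, each with at least
$j/3\ge L$ edges.
In one of them at least half of the edges are marked.
Its vertex set is $F$-heavy, is smaller than $K$, and has size greater
than $L$, a contradiction.
\qed
\end{proof}

\begin{theorem}[Exact repairing]\label{th:alg}
For every $\AC$ and $\Delta$ there are a constant $\gamma>1$ and an
algorithm with the following property.
Given a repairable instance of degree at most $\Delta$ and its ground
system, it computes a card-minimal repair and can then decide whether any
query is a consistent answer under the card-minimal semantics.
For every feasible set $E$, the repair takes time
$O(m\beta\gamma^{\kappa(E)})$.
Each query takes time $O(\beta\gamma^{\kappa(E)})$ after its tuple has
been looked up.
Over $\mathbb Z$ these are expected times over the random choices of the
algorithm, which never errs.
\end{theorem}
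\begin{proof}
\emph{Algorithm.}
Discard the inequalities with empty scope, which hold because the
instance is repairable.
For $L=1,2,\dots$ run the following round, until one succeeds.
\begin{enumerate}
\item
Start with $F=C=\emptyset$ and add the inequalities to $C$ one at a time.
After adding $c$, pick a cell $x$ in its scope.
Among the moves $(K,T)$ of size at most $L$ with $x\in K$, choose one with
a smallest result, and replace $F$ by this result.
Fail if there is no such move.
\item
Fail if some $F$-heavy set has size in $[L+1,3L]$.
\item
Fail if some move of size at most $L$ has a result smaller than $F$.
\end{enumerate}

\noindent\emph{Correctness.}
Suppose that a round succeeds.
Then $F$ is feasible by (M1), and every $F$-heavy set has size at most $L$
by Lemma~\ref{lem:heavy}(b).
If a smaller set $F'$ were feasible, some component $K$ of $F\cup F'$
would satisfy $|F'\cap K|<|F\cap K|$.
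This $K$ would be $F$-heavy, and by (M2) step 3 would have failed.
So $F$ is optimal.
The components of $F$ are $F$-heavy, and no scope meets two of them.
A witness can therefore be computed one component at a time.

\smallskip\noindent\emph{Termination.}
If $L\ge\kappa(E)$, then Lemma~\ref{lem:step} shows by induction that step
1 keeps $F$ optimal for $C$.
Step 2 then passes by Lemma~\ref{lem:heavy}(a), and step 3 by optimality.
So the successful round has $L\le\kappa(E)$.

\smallskip\noindent\emph{Queries.}
The non-measure values of a query identify at most one tuple of $D$, and
if there is none the answer is negative.
It remains to decide, for each cell $x$ of that tuple and the
corresponding value $v$ in the query, whether some \emph{card}-minimal
repair has $x\ne v$.
We claim that this holds iff there is a move $(K,T)$ with $x\in K$,
$|K|\le L$ and $|T|=|F\cap K|$, such that some witness of $T$ has
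$x\ne v$.

Such a move yields the required repair by (M1).
Conversely, let $\rho$ be such a repair, let $F'=\lambda(\rho)$, and let
$K$ be the component of $F\cup F'\cup\{x\}$ that contains $x$.
Two applications of Lemma~\ref{lem:exchange} give
$|F'\cap K|=|F\cap K|$.
So $K$ is $F$-heavy, hence $|K|\le L$, and (M2) provides the move.

\smallskip\noindent\emph{Running time.}
The connected sets of size at most $3L$ that contain a given cell can be
listed, with their subsets, in time $2^{O(L)}$ for fixed $\Delta$.
Testing a move means solving a system in at most $L$ unknowns, formed by
the inequalities that meet $K$ and, for a query, by one of $x<v$ and
$x>v$.
Over $\mathbb R$ this is linear programming.
Over $\mathbb Z$ we use \cite[Theorem 3]{GSMZ}: if an integer matrix $A$
has $s$ columns, entries of absolute value at most $a$, and at most $t$
non-zero entries per row, then an integer solution of $Ay\le b$ can be
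found, or shown not to exist, in (expected) time $a^{5s}t^{3.5s}4^s$
times a polynomial in the input length.
Here $t\le\Delta+1$, and after clearing denominators $a$ depends only on
$\AC$.
In both cases a test takes time $2^{O(L)}\beta$.
Summing over the rounds gives the stated bounds.
\qed
\end{proof}

\subsection{Consistent query answers}
\begin{theorem}[Tractability below the threshold]\label{th:easy}
Fix $\AC$ and $\Delta\ge1$.
Let $D$ be a corruption of rate $p\le1/(161\Delta^3)$ of a consistent
instance of degree at most $\Delta$, and let $0<\delta<1$.
With probability at least $1-\delta$ over the errors, both time bounds of
Theorem~\ref{th:alg} are polynomial in the size of $D$ and in $1/\delta$.
Moreover, for each $\varepsilon\in(0,1]$ there is a $p_0>0$, depending only
on $\AC$, $\Delta$ and $\varepsilon$, such that for $p\le p_0$ the expected
times are $O(m^{1+\varepsilon}\beta)$ for the repair and
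$O(m^{\varepsilon}\beta)$ for a query.
\end{theorem}
\begin{proof}
We have $\theta\le2\mathrm e/161^{1/3}<1$.
By Lemma~\ref{lem:tail}, $\kappa(E)=O(\log(2n/\delta))$ with probability
at least $1-\delta$, which proves the first claim.
For the second, choose $p_0$ so that
$\theta\gamma^{1/\varepsilon}\le1/2$.
Lemma~\ref{lem:tail} then gives
$\mathbb E[\gamma^{\kappa(E)/\varepsilon}]=O(n)$, and Jensen's inequality
gives $\mathbb E[\gamma^{\kappa(E)}]=O(n^\varepsilon)$.
\qed
\end{proof}

We say that a task is \emph{tractable at degree $\Delta$ and rate $p$} if
there is a randomized polynomial-time algorithm with the following
property.
For every consistent $D^*$ of degree at most $\Delta$, given the instance
$D$ obtained from $D^*$ by unit noise of rate $p$, it performs the task
with probability at least $2/3$.
The probability is over the noise and the choices of the algorithm.

Let the \emph{core} of $D$ be the set of its tuples that are consistent
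answers.
By Theorem~\ref{th:easy}, computing a \emph{card}-minimal repair and
computing the core under the \emph{card}-minimal semantics are tractable
for $p\le1/(161\Delta^3)$.
This rate is optimal up to a constant factor.

\begin{theorem}[Hardness above the threshold]\label{th:hard}
Let $\Delta\ge11$ and $r=\lfloor(\Delta-1)/5\rfloor$.
There is a steady aggregate constraint for which the following holds, over
$\mathbb R$ and over $\mathbb Z$, for every rational $p\in[4/r^3,1/2]$.
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither computing a
card-minimal repair nor computing the core under the card-minimal
semantics is tractable at degree $\Delta$ and rate $p$.
\end{theorem}
\begin{proof}
The proof is given in the appendix.
\qed
\end{proof}

\noindent\textbf{Remark.}
If $\rho$ is \emph{card}-minimal, Lemma~\ref{lem:exchange} shows that every
component $K$ of $E\cup\lambda(\rho)$ satisfies $|K|\le2|K\cap E|$.
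For fixed $p<(2\mathrm e\Delta)^{-2}$, the count used in
Lemma~\ref{lem:tail} shows that with high probability all such sets have
size $O(\log n)$. This is the argument of \cite{KP13}.
For large $\Delta$ this range overlaps that of Theorem~\ref{th:hard}.
So there are rates at which every minimum repair differs from the truth
only in clusters of logarithmic size, and yet finding one is hard.

\medskip
\noindent\textbf{\emph{Comparing the two semantics}}\\
Lemma~\ref{lem:exchange} compares the size of a repair with the number of
errors near it.
A \emph{set}-minimal repair obeys no such bound, and one error can give
rise to arbitrarily large ones. As a result, rare errors do not help.

\begin{theorem}[No threshold under the \emph{set}-minimal semantics]
\label{th:set}
There is a steady aggregate constraint for which the following holds, over
$\mathbb R$ and over $\mathbb Z$, for every rational $p\in(0,1)$.
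Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, computing the core under the
set-minimal semantics is not tractable at degree $6$ and rate $p$.
\end{theorem}
\begin{proof}
The proof is given in the appendix.
\qed
\end{proof}

\section*{Conclusions and Future Work}
For steady aggregate constraints and instances of degree $\Delta$, rare
random errors make the \emph{card}-minimal semantics tractable.
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the largest rate at which this
holds for all such constraints is $\Theta(\Delta^{-3})$, and the
\emph{set}-minimal semantics has no such rate.

The two bounds on the threshold differ by a factor that tends to
$500/161$, and we do not know the exact constant.
They concern the worst ground systems of a given degree, so particular
layouts may tolerate many more errors.
Our hard instances use inequalities.
We leave open whether equalities alone force the exponent $3$ under unit
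noise.

\section*{Appendix: Proofs of theorems}
In both proofs every cell of $D^*$ is $0$.
The cells of $D$ are then independent bits, each equal to $1$ with
probability $p$.

We describe ground systems directly.
Each cell will occur in at most seven inequalities, with coefficients in
$\{-1,1,2,B\}$ for a constant integer $B\geq 4$.
All such systems arise from a single steady constraint, as follows.
Take relations $\mathit{Bound}(\mathit{Id},\mathit{Rhs})$ and
$\mathit{Cell}(\mathit{Id},I_1,A_1,\dots,I_7,A_7,\mathit{Val})$, where
$\mathit{Val}$ is the only measure attribute.
The first lists the inequalities with their right-hand sides.
In the second, $I_j$ names the $j$-th inequality containing the cell and
$A_j$ is its coefficient there, with $A_j=0$ if the slot is unused.
Let $\chi_{j,c}(x)$ sum $\mathit{Val}$ over the tuples with $I_j=x$ and
$A_j=c$, and let $\chi(x)$ sum $\mathit{Rhs}$ over the tuples with
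$\mathit{Id}=x$. The constraint is
\[
\mathit{Bound}(x,\_)\implies
\sum_{j=1}^7\ \sum_{c\in\{-1,1,2,B\}}c\,\chi_{j,c}(x)-\chi(x)\le0 .
\]

\subsection*{Proof of Theorem \ref{th:hard}}
Let $\Gamma$ be a graph with $\nu\ge2$ vertices and maximum degree at most
$3$, and let $\tau$ be the size of a minimum vertex cover of $\Gamma$.
Computing $\tau$ is NP-hard \cite{GJS76}.

The instance will contain many \emph{sites}, a few of which happen to
receive a long chain of errors.
A repair saves half an update for each such chain that it keeps, but it
can keep them only in suitable groups of two or four.
The least number of chains left over will be $\tau$ or $\tau+1$.

\medskip\noindent\textbf{Step 1: parameters.}
Put
\[
h=\lceil2\log_2\nu\rceil,\quad H=r^h,\quad w=7h\lceil\log_2r\rceil,\quad
u=w-h,\quad g=2w-4h-1 .
\]
Let $q_j$ be the probability that a complete $r$-ary tree with $j$ levels
of cells has a root-to-leaf path consisting of errors.
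Then $q_1=p$ and $q_{j+1}=p(1-(1-q_j)^r)$.
Put $q=q_w$, and note that $q\le p\le1/2$.

If $p=4/r^3$, then $rq_j\le1$, so $1-(1-q_j)^r\ge rq_j/2$ and
$q_{j+1}\ge2q_j/r^2$.
Since $q$ increases with $p$, for all admissible $p$ we obtain
\[
q\ge2^{w+1}r^{-2w-1},\qquad\text{and hence}\qquad
qr^g\ge2^{w+1}r^{-4h-2}\ge2H .
\]
Thus $S=\lceil H/q\rceil$ satisfies $S\le r^g$.
This is the inequality that requires $p\ge4/r^3$.

\medskip\noindent\textbf{Step 2: labels.}
For each edge $e$ of $\Gamma$ take a copy $W_e$ of $\mathbb F_2^h$.
For $a\in\bigoplus_eW_e$ let $a_e$ be its component in $W_e$.
For each vertex $v$ let $Y_v=\bigoplus_{e\ni v}W_e$.
The \emph{labels} are the elements of $Y=\bigcup_vY_v$.
A \emph{type} is a quadruple $(a,b,a+b,0)$ with $a,b\in Y_v$ for some $v$.
There are at most $\nu2^{3h}$ labels and at most $\nu2^{6h}$ types.

Write $\langle a\rangle$ for the unit vector of $\mathbb F_2^Y$ at the
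label $a$.
The \emph{vector} of the type above is
$\langle a\rangle+\langle b\rangle+\langle a+b\rangle+\langle0\rangle$.

\begin{lemma}\label{lem:span}
If $\xi\in\mathbb F_2^Y$ has even weight and $\sum_a\xi_a\,a=0$, then
$\xi$ is the sum of the vectors of a set of types.
\end{lemma}
\begin{proof}
Work modulo the span of $\langle0\rangle$ and the vectors of all types.
Then $a\mapsto\langle a\rangle$ is additive on each $Y_v$, and in
particular on each $W_e$.
So $\langle a\rangle\equiv\sum_e\langle a_e\rangle$ for every label $a$,
and $\xi\equiv\sum_e\langle\sum_a\xi_aa_e\rangle\equiv0$.
Thus $\xi$ is a sum of vectors of types and possibly $\langle0\rangle$.
The last term cannot occur, because $\xi$ and the vectors of types have
even weight.
\qed
\end{proof}

\medskip\noindent\textbf{Step 3: the ground system.}
The constant $B$ is fixed below.
Put $\mu_1=2$, $\mu_{i+1}=B(\mu_i-1)$ and $M=\mu_h-1$.
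Then $\mu_i\ge2(B/2)^{i-1}$, so $M\ge(B/2)^{h-1}$.

\smallskip\noindent\emph{Sites.}
A site has a complete $r$-ary \emph{tree} with $w$ levels of cells.
Each of these cells is constrained to lie in $[0,1]$, and each non-leaf
cell to be at least the sum of its children.
The site also has an \emph{amplifier} consisting of cells
$y_1,\dots,y_h$. If $y_0$ is the root of the tree, we require
\begin{equation}\label{eq:amp}
y_1\ge2y_0,\qquad y_{i+1}\ge B(y_i-1)\quad(1\le i<h),\qquad
\textstyle\sum_x x\ge y_h-1 .
\end{equation}
The last sum is over the \emph{terminals} of the site, which are defined
below.
A \emph{pool} is a set of $S$ sites.
Let $R=\lceil H/q^4\rceil$, and let $J$ be $4R$ times the number of types.
Each label has its own sequence of pools $P_1,\dots,P_J$, whose sites
carry that label.

\smallskip\noindent\emph{Devices.}
A device is a layered directed network whose arcs are cells, each
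constrained to lie in $[0,M]$.
The nodes between two consecutive layers of arcs are \emph{inner} nodes.
Each has at most $r$ incoming and at most $r$ outgoing arcs, and carries
the constraint
\begin{equation}\label{eq:node}
-r\le(\text{sum of incoming arcs})-(\text{sum of outgoing arcs})\le r .
\end{equation}
There are two kinds of device.

\begin{itemize}
\item
For each label there is a \emph{connector} from $P_i$ to $P_i$ for every
$i\le J$, and from $P_i$ to $P_{i+1}$ for every $i<J$.
A connector contains $H$ disjoint butterflies.
A butterfly has nodes $(j,\omega)$ with $0\le j\le g$ and
$\omega\in\{1,\dots,r\}^g$, and has an arc from $(j-1,\omega)$ to
$(j,\omega')$ whenever $\omega$ and $\omega'$ agree outside position $j$.
It has a path from each of its $r^g$ inputs to each of its $r^g$ outputs.

The $k$-th site of the first pool has a private $r$-ary out-tree with $h$
layers of arcs.
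Its $H$ leaves are the $k$-th inputs of the $H$ butterflies, which exist
because $S\le r^g$.
Likewise, the $k$-th site of the second pool has a private in-tree from
the $k$-th outputs.
The $r$ arcs at the root of an out-tree or in-tree are terminals of its
site.

A connector has $2h+g=2u-1$ layers.
Its \emph{ends} are its first and last layers.
Any $H$ or fewer disjoint pairs of sites from its pools can be joined by
disjoint paths, by giving each pair its own butterfly.
\item
For each type there are $R$ \emph{junctions}.
A junction is a single path of $4u-2$ arcs.
Its first four arcs are its \emph{ends}.
They are terminals of four sites, one each, whose labels are the four
entries of the type.
By the choice of $J$, we can attach all ends of junctions to distinct
pools.
\end{itemize}

Each end has the label of the sites to which it is attached.
Every device has two properties: the labels of its ends sum to zero, and
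its number of layers is $u-\frac12$ times its number of ends.

\smallskip\noindent\emph{Size and degree.}
Let $N$ be the total number of cells and inner nodes.
It does not depend on $B$.
By Step 1, $N\le2^{ch}$ for a constant $c$ depending only on $r$.
We can therefore fix $B$, depending only on $r$, so that for all $h\ge2$
\begin{equation}\label{eq:M}
M>(r+1)N^2 .
\end{equation}
For fixed $r$ and $p$, the number $q$ and the whole system can be computed
in time polynomial in $\nu$.

A site has at most $4r+1$ terminals.
So a terminal in a connector has at most $5r+1$ neighbours, and every
other cell has at most $4r+3\le5r+1$.
The degree is therefore at most $\Delta$.
The all-zero instance $D^*$ is consistent.
In fact, every assignment of zeros and ones satisfies all inequalities
that involve no cell of the tree of a site.

\medskip\noindent\textbf{Step 4: typical noise.}
Call a site \emph{full} if its tree has a root-to-leaf path of errors.
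Sites are full independently, each with probability $q$.
Let $n_a$ be the number of full sites with label $a$, and put
$n_*=\sum_an_a$ and $z=\sum_an_a\,a$.
With probability $1-o(1)$ as $\nu\to\infty$, the following hold.
\begin{enumerate}
\item[(G1)] Every pool has at least $3$ and at most $2H$ full sites.
\item[(G2)] Every type has a junction whose four sites are full.
\item[(G3)] $z_e\ne0$ for every edge $e$ of $\Gamma$.
\end{enumerate}
Indeed, the expected number of full sites in a pool lies in $[H,H+1]$.
By Chernoff's bound, a pool violates (G1) with probability
$\exp(-\Omega(H))$.
A type violates (G2) with probability $(1-q^4)^R\le\exp(-H)$.
There are only $H^{O(1)}$ pools and types.

For (G3), note that the $n_a$ are independent.
Each has a given parity with probability at most
$\frac12(1+(1-2q)^{JS})\le\frac12(1+\exp(-2H))$.
Fix an edge $e$, and condition on all the $n_a$ except those of the $h$
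labels in a basis of $W_e$.
The event $z_e=0$ then prescribes $h$ independent parities.
Its probability is $O(2^{-h})=O(\nu^{-2})$, and there are at most $3\nu/2$
edges.

From now on assume (G1)--(G3).
Fix a full site $s_0$ with label $0$ that is attached to no junction.
Let $\eta$ be the total number of errors in the trees of all sites.
A repair \emph{keeps} a site if the root of its tree has value $1$ after
the repair.

\medskip\noindent\textbf{Step 5: the size of repairs.}

\begin{lemma}\label{lem:lower}
Every repair $\rho$ over $\mathbb R$ satisfies
$|\lambda(\rho)|\ge\eta+(\tau-n_*)/2$.
If $\rho$ does not keep $s_0$, then
$|\lambda(\rho)|\ge\eta+(\tau+1-n_*)/2$.
\end{lemma}
\begin{proof}
\emph{Sites.}
Consider a site whose tree has $\eta_s$ errors.
In $\rho(D)$ each level of the tree sums to at most $1$, and the parent of
a cell of value $1$ has value $1$.
So the cells of value $1$ form a path from the root, which is empty unless
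the site is kept.
Every error off this path is updated.
If the site is kept, then (\ref{eq:amp}) gives $y_i\ge\mu_i\ge2$ for
$1\le i\le h$.
In that case all $h$ amplifier cells are updated, and the terminals sum to
at least $M$.
Since $u=w-h$, the number of updates in the tree and the amplifier is at
least
\[
\begin{cases}
\eta_s&\text{if the site is not kept,}\\
\eta_s-u&\text{if it is kept and full,}\\
\eta_s-u+1&\text{if it is kept and not full.}
\end{cases}
\]

\noindent\emph{Devices.}
For a device $Q$, let $k_Q$ be the least number of updated arcs in any of
its layers.
Let $t_a$ be the sum of $k_Q$ over all pairs consisting of a device $Q$ and
an end of $Q$ with label $a$.
By the two properties of devices, $\sum_at_a\,a=0$, and the devices
contain at least $(u-\frac12)\sum_at_a$ updates.

An updated arc has value at most $M$, and any other arc has value at most
$1$.
So some layer of $Q$ sums to at most $Mk_Q+N$.
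By (\ref{eq:node}), the sums of two layers of $Q$ differ by at most $rN$.
Hence every end of $Q$ sums to at most $Mk_Q+(r+1)N$.

Let $\sigma_a$ be the number of kept sites with label $a$.
No arc is a terminal of two sites, and there are at most $N$ ends.
Therefore $M\sigma_a\le Mt_a+(r+1)N^2$.
Since $\sigma_a$ and $t_a$ are integers, (\ref{eq:M}) gives
$\sigma_a\le t_a$.

\smallskip\noindent\emph{Total.}
At least $\max(0,\sigma_a-n_a)$ kept sites with label $a$ are not full.
The function $\sigma\mapsto u\sigma-\max(0,\sigma-n_a)$ is non-decreasing,
so we may replace $\sigma_a$ by $t_a$ and obtain
\begin{align}
|\lambda(\rho)|
&\ge\eta+\sum_a\Big((u-\tfrac12)t_a-ut_a+\max(0,t_a-n_a)\Big)\notag\\
&=\eta+\sum_a\frac{|t_a-n_a|-n_a}2.\label{eq:total}
\end{align}
The non-zero labels $a$ for which $t_a-n_a$ is odd sum to $z$.
For each of them choose a vertex $v$ with $a\in Y_v$.
By (G3), the chosen vertices cover all edges of $\Gamma$.
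Hence $\sum_{a\ne0}|t_a-n_a|\ge\tau$, and the first claim follows.

If $s_0$ is not kept, then at most $n_0-1$ full sites with label $0$ are
kept.
We may then replace $n_0$ by $n_0-1$ in the term of (\ref{eq:total}) for
$a=0$, which makes this term at least $(1-n_0)/2$.
The other terms are unchanged, and the second claim follows.
\qed
\end{proof}

\begin{lemma}\label{lem:upper}
There is a repair with integer values and exactly
$\eta+\lceil(\tau-n_*)/2\rceil$ updates.
If $\tau-n_*$ is odd, it can be chosen so that it does not keep $s_0$.
\end{lemma}
\begin{proof}
Take a minimum vertex cover of $\Gamma$, and assign each edge to one of
its endpoints in the cover.
For each vertex of the cover, form the label $\sum z_e$, where $e$ ranges
over the edges assigned to it.
Every vertex of the cover receives an edge, since the cover is minimum.
By (G3) we thus obtain $\tau$ distinct non-zero labels with sum $z$.
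Let $Z$ consist of these labels, together with $0$ if $\tau-n_*$ is odd.

For each $a\in Z$, discard one full site with label $a$ that is attached
to no junction, choosing $s_0$ if $a=0$.
We partition the other $n_*-|Z|$ full sites into groups.
The vector $\sum_an_a\langle a\rangle+\sum_{a\in Z}\langle a\rangle$
satisfies the hypotheses of Lemma~\ref{lem:span}.
For each type in the set given by that lemma, use (G2) to choose a
junction with four full sites, and let these sites form a group.

For every label, an even number of full sites now remains.
By (G1), each pool contains at least one and at most $2H$ of them.
Go through the pools of the label in order.
If $P_i$ has an odd number of ungrouped sites among those remaining, pair
one with such a site of $P_{i+1}$.
Pair the others within $P_i$.
Since the total is even, none is left over in $P_J$.
Each connector is needed for at most $H$ pairs, so all pairs can be joined
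by disjoint paths.

Give the value $M$ to the arcs of these paths and of the chosen junctions.
In each grouped site, leave one root-to-leaf path of errors unchanged,
reset the other errors of its tree to $0$, and set $y_i=\mu_i$ for
$1\le i\le h$.
In every other site, reset all errors of its tree to $0$.
Change nothing else.

The inequalities of the trees hold.
So does (\ref{eq:amp}), because each grouped site has a terminal of value
$M$.
Each inner node has equally many incoming and outgoing arcs of value $M$,
and its other arcs have value $0$ or $1$, so (\ref{eq:node}) holds.
Thus we have a repair.
Compared with resetting all $\eta$ errors, each grouped site saves $u$
updates and accounts for $u-\frac12$ updated arcs.
The number of updates is therefore $\eta-(n_*-|Z|)/2$, as claimed.
\qed
\end{proof}

\medskip\noindent\textbf{Step 6: the reduction.}
By Lemmas \ref{lem:lower} and \ref{lem:upper}, over either domain the
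\emph{card}-minimal repairs have exactly
$\eta+\lceil(\tau-n_*)/2\rceil$ updates.
Moreover, all of them keep $s_0$ iff $\tau-n_*$ is even.
The root of $s_0$ has value $1$ in $D$.
So the tuple that holds it belongs to the core iff
$\tau\equiv n_*\pmod2$.

Given $\Gamma$, we construct $D^*$ and sample $D$, and then read off
$\eta$, $n_*$ and $s_0$.
By adding isolated vertices, we may assume that (G1)--(G3) fail with
probability at most $1/20$.
If computing the core is tractable, we obtain the parity of $\tau$ with
probability greater than $0.6$, and this can be amplified by repetition.
Deleting a vertex lowers $\tau$ by $0$ or $1$.
So, if we delete the vertices one at a time, the successive parities
determine $\tau$.

If computing a \emph{card}-minimal repair is tractable, its size confines
$\tau$ to two consecutive integers.
We apply this to two disjoint copies of $\Gamma$, whose cover number
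$2\tau$ is even and is therefore determined.
In both cases $\mathrm{NP}\subseteq\mathrm{BPP}$.
\qed

\subsection*{Proof of Theorem \ref{th:set}}
It is NP-complete to decide whether a digraph has a simple path from a
node $a$ to a node $b$ through a given arc $f$.
This is a form of the two disjoint paths problem \cite{FHW80}.
We may assume that no arc enters $a$.
We may also assume that all in-degrees and out-degrees are at most $2$, by
replacing each node with a binary in-tree, a single arc and a binary
out-tree.
Let $N$ be the number of nodes plus the number of arcs.

Take $B=4$, define $\mu_i$ as above, and choose the least $h$ such that
$M=\mu_h-1>3N$.
Make each arc a cell in $[0,M]$, and impose (\ref{eq:node}) with $r=2$ at
every node other than $a$ and $b$.
Add a cell $y_0\in[0,1]$ and an amplifier (\ref{eq:amp}) whose terminals
are the arcs leaving $a$.
This system has degree at most $6$.
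It is satisfied by every assignment of zeros and ones with $y_0=0$.

Let $D^*$ consist of $\lceil3/p\rceil$ disjoint copies of the system.
With probability greater than $0.95$, some copy has $y_0=1$ in $D$.
A repair is \emph{set}-minimal iff it is so on each copy, and we may
therefore restrict attention to this copy.

Updating $y_0$ alone is a repair.
A repair that does not update $y_0$ must update the whole amplifier, and
it sends at least $M$ out of $a$.
Let $U$ be the set of nodes reachable from $a$ along updated arcs.
If $b\notin U$, then summing (\ref{eq:node}) over $U\setminus\{a\}$ shows
that the arcs leaving $U$ carry at least $M-2N>N$ in total.
This is impossible, since none of these arcs is updated.
So the updated arcs contain a path from $a$ to $b$.
Conversely, setting $y_i=\mu_i$ for $1\le i\le h$ and giving the value $M$
to the arcs of any simple path from $a$ to $b$ is a repair.

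Hence the minimal sets of updated cells are $\{y_0\}$ and the sets
consisting of the amplifier and one simple path from $a$ to $b$.
The tuple that holds $f$ belongs to the core iff no such path uses $f$.
If computing the core is tractable, this decides an NP-complete problem
with probability greater than $0.6$, and
$\mathrm{NP}\subseteq\mathrm{BPP}$.
\qed

\end{document}
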